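# The Approximate Inertial Proximal Method with Nonsummable Errors: Exact Tolerances and a Recession Cone Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Moudafi and Elisabeth proved weak convergence of the inertial proximal method with $\varepsilon$-enlargements for a maximal monotone operator that has a zero. They assumed steps $\lambda_k$ bounded away from zero, $\sum\lambda_k\varepsilon_k<\infty$, and a summability condition on the inertial terms. We determine how far the condition on the errors can be relaxed. Suppose that $\sum\lambda_k^2=\infty$ and that the errors vanish in an averaged sense; for steps bounded away from zero this means only $\varepsilon_k\to0$. Let the inertial parameters satisfy $0\le\alpha_k\le\alpha<1$, and suppose either that the inertial terms vanish in the same sense, or that $\limsup\alpha_k<1/3$ and the steps are bounded. Then every weak cluster point of a bounded sequence of iterates is a zero, and such a sequence converges weakly if the recession cone of the solution set separates the points of that set. The conditions on steps and errors are necessary, already for one operator in the plane. If the separation property fails for an operator and $\varepsilon_k=O(\lambda_k)$, then $\sum\lambda_k\varepsilon_k<\infty$ is necessary for that very operator. The theorem of Moudafi and Elisabeth is recovered as a special case.

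**AMS Subject Classification:** 47H05, 47J25, 65K05, 90C25

**Key Words:** maximal monotone operator, enlargement, inertial proximal method, nonsummable errors, recession cone, convex minimization

## 1. Introduction and Preliminaries

Let $T$ be a maximal monotone operator on a real Hilbert space $\mathcal H$. We are concerned with the problem

$$\text{find } x\in\mathcal H \text{ such that } 0\in T(x), \tag{1.1}$$

whose solution set $S=T^{-1}(0)$ is assumed nonempty throughout. The proximal method iterates the resolvents $J_\lambda=(I+\lambda T)^{-1}$. It converges weakly when the steps $\lambda_k$ are bounded away from zero (Rockafellar [16]), and more generally when $\sum\lambda_k^2=\infty$ (Brézis and Lions [6]). Alvarez and Attouch [1] applied the resolvent at the extrapolated point $x_k+\alpha_k(x_k-x_{k-1})$.

To allow inexact steps, Moudafi and Elisabeth [14] combined this extrapolation with the enlargement of Burachik, Iusem and Svaiter [7],

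$$T^\varepsilon(x)=\{v\in\mathcal H:\ \langle v-w,x-p\rangle\ge-\varepsilon\ \text{ whenever } w\in T(p)\}.$$

With $d_k=x_k-x_{k-1}$, $\lambda_k>0$ and $\varepsilon_k\ge0$, their scheme reads

$$d_{k+1}=\alpha_kd_k-\lambda_kv_k,\qquad v_k\in T^{\varepsilon_k}(x_{k+1}),\qquad k\ge1. \tag{1.2}$$

We call any sequence $\{x_k\}_{k\ge0}$ satisfying (1.2) a *run*. Their main result [14, Theorem 2.1] states that a run converges weakly to a point of $S$ if $\inf\lambda_k>0$, $0\le\alpha_k\le\alpha<1$, and

$$\sum_k\lambda_k\varepsilon_k<\infty,\qquad \sum_k\alpha_k|d_k|^2<\infty. \tag{1.3}$$

For the exact method, the second condition is automatic when $\{\alpha_k\}$ is nondecreasing and $\alpha<1/3$, see [1]. Attouch and Cabot [3] obtained broader conditions on the parameters by adding relaxation.

Later work on inexact versions has largely kept summability in some form. Alves and Marcavillaca [2] use relative errors in the manner of Solodov and Svaiter [17], and their estimates imply $\sum\lambda_k\varepsilon_k<\infty$. Cortild and Peypouquet [10] admit summable perturbations of inertial fixed point iterations, and square summable ones for quasi-contractions. Combettes and Madariaga [9] give a stochastic extension of the inexact method of Brézis and Lions.

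Nonsummable errors have been treated in other ways. Zaslavski [19] obtains approximate solutions. Boikanyo and Moroşanu [5] and Le, Mordukhovich and Théra [12] modify the method by regularization. For approximate subdifferentials, [14, Theorem 3.1] allows $\varepsilon_k\to0$ and draws conclusions about values and cluster points of bounded runs.

We leave the scheme (1.2) unchanged and ask two questions. Which tolerances guarantee that bounded runs cluster only at solutions? For which operators is summability needed to make the whole run converge? To our knowledge, neither question has been given an exact answer, even for $\alpha_k=0$.

The first answer uses the following notion. An *interval* is a finite set of consecutive positive integers. Put

$$a_k=\min\{1,\lambda_k^2\},\qquad a(I)=\sum_{k\in I}a_k .$$

A nonnegative sequence $\{\delta_k\}$ is *negligible* if

$$\lim_{n\to\infty}\ \sup\Big\{\sum_{k\in I}\delta_k:\ I \text{ an interval},\ \min I\ge n,\ a(I)\le1\Big\}=0. \tag{1.4}$$

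Summable sequences, sequences that are $o(a_k)$, and sums of negligible sequences are negligible. A negligible sequence tends to zero, and the converse holds if $\inf\lambda_k>0$. The exact tolerance criterion turns out to be that $\{\min(1,\lambda_k)\varepsilon_k\}$ is negligible.

The second answer is geometric. Let

$$K=\{u\in\mathcal H:\ S+u\subset S\}$$

be the recession cone of $S$. We say that *$K$ separates the points of $S$* if

$$q,q'\in S,\quad q-q'\perp K\quad\Longrightarrow\quad q=q'. \tag{1.5}$$

This holds if $S$ is a point, an affine subspace or a translate of a cone. It fails if $S$ is bounded and has more than one point.

Three elementary lemmas will be used. For standard facts on monotone operators we refer to [4]. We measure accuracy by the residual $r(x)=|x-J_1x|$. It is $1$-Lipschitz, and if $r(x_k)\to0$, then all weak cluster points of $\{x_k\}$ lie in $S$.

**Lemma 1.1.**

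1. *If $v\in T^\varepsilon(x)$, then $r(x)\le|v|+\sqrt\varepsilon$.*
2. *If $w\in T(p)$, then $|p-J_\lambda p|\le\lambda|w|$.*
3. *If $y-x\in\lambda T^\varepsilon(x)$, then $r(x)\le2r(y)+\sqrt{\lambda\varepsilon}$.*

*Proof.* Testing the definition of $T^\varepsilon$ with the pair $(J_1x,x-J_1x)$ gives $r(x)^2\le|v|r(x)+\varepsilon$, which yields 1. Assertion 2 follows from $p=J_\lambda(p+\lambda w)$.

For 3, testing with $(J_\lambda y,(y-J_\lambda y)/\lambda)$ gives $|x-J_\lambda y|^2\le\lambda\varepsilon$. Moreover $|J_\lambda y-J_\lambda J_1y|\le r(y)$, and $r(J_\lambda J_1y)\le r(y)$ by 1 and 2. Since $r$ is $1$-Lipschitz, 3 follows. □

Let $K_0=K\cap(-K)$, a closed subspace. We shall use the condition

$$\text{(B)}\qquad \text{there are }\rho,R>0\text{ such that }\ w\in T(p),\ |w|\le\rho\ \Longrightarrow\ \operatorname{dist}(p,K_0)\le R .$$

It holds if $0\in\operatorname{int}\operatorname{ran}T$, because $T^{-1}$ is then locally bounded at $0$.

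**Lemma 1.2.** *We have $K=\{u:\langle w,u\rangle\le0\ \text{for all } w\in\operatorname{ran}T\}$, and $\langle v,u\rangle\le0$ for all $u\in K$ and $v\in T^\varepsilon(x)$. If $\dim\mathcal H<\infty$ and $K$ is a subspace, then* (B) *holds.*

*Proof.* Let $q\in S$. If $u\in K$ and $v\in T^\varepsilon(x)$, then $\langle v,x-q-ju\rangle\ge-\varepsilon$ for all $j\in\mathbb N$, so $\langle v,u\rangle\le0$. Conversely, if $\langle w,u\rangle\le0$ on $\operatorname{ran}T$, then $\langle w,p-q-u\rangle\ge0$ whenever $w\in T(p)$. Hence $q+u\in S$ by maximality.

Now let $\dim\mathcal H<\infty$, let $K$ be a subspace, and let $\Pi$ be the projection onto $K^\perp$. Note that $\operatorname{ran}T\subset K^\perp$. If (B) fails, there are $w_n\in T(p_n)$ with $w_n\to0$, $|\Pi p_n|\to\infty$ and $\Pi p_n/|\Pi p_n|\to u$. For $w\in T(p)$ we have $\langle w_n-w,\Pi p_n-\Pi p\rangle\ge0$. Dividing by $|\Pi p_n|$ and passing to the limit gives $\langle w,u\rangle\le0$. So the unit vector $u$ lies in $K\cap K^\perp$, which is impossible. □

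**Lemma 1.3.** *Let $\{\delta_k\}$ be negligible. Then $\{\delta_{k-1}\}$ is negligible, and for each $\gamma>0$ there is $n$ such that $\sum_{k\in I}\delta_k\le\gamma(1+a(I))$ for every interval $I$ with $\min I\ge n$.*

*Proof.* The first claim follows from $\sum_{k\in I}\delta_{k-1}\le\delta_{\min I-1}+\sum_{k\in I}\delta_k$. For the second, cut $I$ from left to right into maximal intervals of weight at most $1$. Two consecutive pieces have total weight greater than $1$, so there are at most $1+2a(I)$ pieces. Apply (1.4) to each. □

The paper proceeds as follows. Section 2 contains the weak convergence theorem, its converses, and a strong convergence result. Section 3 shows that for subdifferentials the weights $\min\{1,\lambda_k^2\}$ can be replaced by $\min\{1,\lambda_k\}$.

## 2. The Main Results

### 2.1. A Weak Convergence Result

**Theorem 2.1.** *Let $T$ be maximal monotone with $S\ne\emptyset$, and let $\{x_k\}$ be a run of* (1.2) *such that:*

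1. *$\sum_k\lambda_k^2=\infty$.*
2. *$0\le\alpha_k\le\alpha<1$ for all $k$.*
3. *$\{\min(1,\lambda_k)\,\varepsilon_k\}$ is negligible.*
4. *Either* (a) *$\{\alpha_k^2|d_k|^2/\max(1,\lambda_k^2)\}$ is negligible, or* (b) *$\limsup\alpha_k<1/3$ and $\sup\lambda_k<\infty$.*

*Then the following hold.*

(i) *If the run is bounded, then $r(x_k)\to0$ and all its weak cluster points lie in $S$.*

(ii) *If the run is bounded and $K$ separates the points of $S$, then it converges weakly to a point of $S$.*

(iii) *If* (B) *holds, the run is bounded.*

(iv) *If $\sum\lambda_k\varepsilon_k<\infty$ and $\sum\alpha_k^2|d_k|^2<\infty$, in which case 3 and 4(a) are automatic, the run converges weakly to a point of $S$.*

*Proof.* The letters $c,C$ denote positive constants that may change from line to line. They may depend on the run, but not on $k,m,n,L,L'$. In case (b) we discard finitely many iterates and assume $\alpha<1/3$.

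Write $r_k=r(x_k)$ and $M_k=\max(1,\lambda_k^2)$. In case (a) put

$$\eta_k=\lambda_k\varepsilon_k+\alpha_k^2|d_k|^2,\qquad \delta_k=\min(1,\lambda_k)\varepsilon_k+\alpha_k^2|d_k|^2/M_k .$$

In case (b) use the same formulas without the terms containing $d_k$. In both cases $\{\delta_k\}$ is negligible, and

$$\lambda_k^2=M_ka_k,\qquad \eta_k\le M_k\delta_k,\qquad a_k\varepsilon_k\le\delta_k. \tag{2.1}$$

*Step 1: comparison with exact proximal steps.* Let

$$s_k=\alpha_k+\alpha_k\alpha_{k+1}+\alpha_k\alpha_{k+1}\alpha_{k+2}+\cdots,$$

so that $s_k=\alpha_k(1+s_{k+1})$ and $s_k\le\alpha_k/(1-\alpha)$. The sequence $1+s_k$ is the one used by Attouch and Cabot [3]. Define

$$z_k=x_k+s_kd_k,\qquad g_k=s_k|d_k|,\qquad \mu_k=(1+s_{k+1})\lambda_k,\qquad b_k=z_k-x_{k+1}=s_kd_k-d_{k+1}.$$

Then $\lambda_k\le\mu_k\le\lambda_k/(1-\alpha)$, and (1.2) becomes $z_{k+1}=z_k-\mu_kv_k$.

For $p\in\mathcal H$ and $p^+=J_{\mu_k}p$, set

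$$X=x_{k+1}-p^+,\qquad Y=\mu_kv_k-(p-p^+),\qquad Z=z_{k+1}-x_{k+1}.$$

The definition of the enlargement gives $\langle X,Y\rangle\ge-\mu_k\varepsilon_k$. The identity

$$|X+Z|^2+|Y+Z|^2=|X+Y+Z|^2+|Z|^2-2\langle X,Y\rangle,$$

which is of the kind used in [17], therefore yields

$$|z_{k+1}-p^+|^2+|b_k-(p-p^+)|^2\le|z_k-p|^2+g_{k+1}^2+2\mu_k\varepsilon_k. \tag{2.2}$$

As in the theory of almost-orbits [13], we restart the exact method at an index $n$. Put $p_n=J_1x_n$, $p_{k+1}=J_{\mu_k}p_k$ and $w_k=(p_k-p_{k+1})/\mu_k\in T(p_{k+1})$. By Lemma 1.1, $|w_k|\le r_n$ and $r(p_k)\le r_n$ for all $k\ge n$. Summing (2.2), we get for $m\ge n-1$

$$|z_{m+1}-p_{m+1}|^2+\sum_{k=n}^m|b_k-\mu_kw_k|^2\le(r_n+g_n)^2+\sum_{k=n}^m\big(g_{k+1}^2+2\mu_k\varepsilon_k\big). \tag{2.3}$$

*Step 2: an energy inequality.* Fix $q\in S$ and let

$$E_k=|z_k-q|^2-g_k^2+\tfrac12|d_k|^2=|x_k-q|^2+2s_k\langle d_k,x_k-q\rangle+\tfrac12|d_k|^2 .$$

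Since $2\langle d_k,x_k-q\rangle\ge|x_k-q|^2-|x_{k-1}-q|^2$, we have

$$|x_k-q|\ge|x_{k-1}-q|\quad\Longrightarrow\quad|x_k-q|^2\le E_k. \tag{2.4}$$

Taking $p=q$ in (2.2) gives

$$E_{k+1}-E_k\le-\tfrac12\big(|d_k|^2+|d_{k+1}|^2\big)+2s_k\langle d_k,d_{k+1}\rangle+2\mu_k\varepsilon_k .$$

In case (a), the mixed term is at most $\frac14|d_{k+1}|^2+4g_k^2$, and $g_k^2\le C\eta_k$. In case (b), $s_k\le\theta:=\alpha/(1-\alpha)<1/2$, so the mixed term is at most $\theta(|d_k|^2+|d_{k+1}|^2)$. Also $\lambda_k^2|v_k|^2\le2(|d_k|^2+|d_{k+1}|^2)$. In both cases, therefore,

$$E_{k+1}-E_k+c\big(|d_{k+1}|^2+\lambda_k^2|v_k|^2\big)\le C\eta_k. \tag{2.5}$$

By Lemma 1.1, $|v_k|^2\ge\frac12r_{k+1}^2-\varepsilon_k$. Together with (2.1) this gives

$$E_{k+1}-E_k+c|d_{k+1}|^2\le M_k\big(C\delta_k-c\,a_kr_{k+1}^2\big). \tag{2.6}$$

If the run is bounded, so is $\{E_k\}$. For every interval $I$ we then have

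$$\sum_{k\in I}\big(|d_{k+1}|^2+a_kr_{k+1}^2\big)\le C+C\max_{k\in I}M_k\sum_{k\in I}\delta_k. \tag{2.7}$$

For $L\ge1$ and large $m$, let $I_L(m)$ be the shortest interval ending at $m$ whose weight is at least $L$. Its weight is less than $L+1$. By condition 1 it exists and its left endpoint tends to infinity with $m$. By Lemma 1.3,

$$\lim_{m\to\infty}\sum_{k\in I_L(m)}\delta_k=0\qquad\text{for each fixed }L. \tag{2.8}$$

Below, $o(1)$ refers to $m\to\infty$ with $L$ and $L'$ fixed.

*Step 3: proof of* (i) *in case* (a). For $n\le m$ we have $r_m\le g_m+|z_m-p_m|+r_n$. Using (2.3) with $m-1$ in place of $m$, we obtain

$$r_m\le2r_n+C\Big(\sum_{k=n}^m\eta_k\Big)^{1/2}.$$

Lemma 1.1 gives $r_{m+1}\le2r_m+2\alpha_m|d_m|+\sqrt{\lambda_m\varepsilon_m}$. Hence

$$r_{m+1}\le4r_n+C\Big(\sum_{k=n}^m\eta_k\Big)^{1/2},\qquad n\le m+1, \tag{2.9}$$

the case $n=m+1$ being trivial.

Fix $L\ge1$ and let $I=I_L(m)$. We claim that there is $j\in I$ such that

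$$r_{j+1}\le C/\sqrt L+o(1)\qquad\text{and}\qquad M_k\le L\ \text{ for } j<k\le m. \tag{2.10}$$

If $\lambda_k^2>L$ for some $k\in I$, let $j$ be the last such index. The run is bounded, so $|v_j|\le C/\sqrt L$. Also $\varepsilon_j\le\delta_j$, and Lemma 1.1 gives (2.10). Otherwise $M_k\le L$ on $I$, and (2.7) and (2.8) give $\sum_{k\in I}a_kr_{k+1}^2\le C+o(1)$. Since $a(I)\ge L$, some $j\in I$ satisfies (2.10).

By (2.1), (2.8) and (2.10), $\sum_{k=j+1}^m\eta_k=o(1)$. Now (2.9) with $n=j+1$ yields $\limsup r_m\le C/\sqrt L$. As $L$ is arbitrary, $r_m\to0$.

*Step 4: proof of* (i) *in case* (b). We show that a bounded run satisfying (b) also satisfies (a). The steps are bounded, so $M_k\le C$, $\mu_k^2\le Ca_k$ and $\mu_k\varepsilon_k\le C\delta_k$. Put

$$D(I)=\Big(\sum_{k\in I}|d_{k+1}|^2\Big)^{1/2},\qquad A(L)=\limsup_{m\to\infty}D(I_L(m)),\qquad A=\sup_{L\ge1}A(L).$$

By (2.7) and (2.8), $A<\infty$.

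Fix $L,L'\ge1$. Let $I=I_L(m)$, let $I'=I_{L'}(\min I-1)$, and let $I^*=I'\cup I$. Then $I^*\subset I_{L+L'+2}(m)$. For large $m$, (2.7) provides $j\in I'$ with

$$r_{j+1}+|d_{j+1}|\le C/\sqrt{L'}.$$

Restart the exact method at $n=j+1\le\min I$. Since $g_k\le\theta|d_k|$, inequality (2.3) gives

$$\Big(\sum_{k\in I}|b_k-\mu_kw_k|^2\Big)^{1/2}\le\frac C{\sqrt{L'}}+\theta D(I^*)+o(1).$$

On the other hand, $d_{k+1}=s_kd_k-b_k$ implies

$$|d_{k+1}|\le\theta|d_k|+|b_k-\mu_kw_k|+\mu_kr_n\qquad(k\in I).$$

We have $\sum_{k\in I}|d_k|^2\le D(I^*)^2$ and $\sum_{k\in I}\mu_k^2\le CL$. Minkowski's inequality therefore yields

$$D(I)\le2\theta D(I^*)+C\sqrt{L/L'}+o(1).$$

Thus $A(L)\le2\theta A+C\sqrt{L/L'}$. Letting $L'\to\infty$ and then taking the supremum over $L$ gives $A\le2\theta A$. Since $2\theta<1$, we conclude that $A=0$.

An interval of weight at most $1$ ending at a large $m$ is contained in $I_2(m)$. So $\{|d_{k+1}|^2\}$ is negligible, and by Lemma 1.3 so is $\{|d_k|^2\}$. Hence (a) holds and Step 3 applies.

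*Step 5: proof of* (ii). Let $u\in K$. By Lemma 1.2,

$$\langle z_{k+1}-z_k,u\rangle=-\mu_k\langle v_k,u\rangle\ge0 .$$

Since $\{z_k\}$ is bounded, $\sum\lambda_k|\langle v_k,u\rangle|<\infty$. From

$$|\langle d_{k+1},u\rangle|\le\alpha|\langle d_k,u\rangle|+\lambda_k|\langle v_k,u\rangle|$$

we deduce $\sum|\langle d_k,u\rangle|<\infty$, so $\langle x_k,u\rangle$ converges. Any two weak cluster points therefore differ by a vector orthogonal to $K$. They lie in $S$ by (i), so they coincide by (1.5).

*Step 6: proof of* (iii). Let $P$ be the projection onto $K_0$. Lemma 1.2 gives $Pv_k=0$, so $Pd_{k+1}=\alpha_kPd_k$ and $\{Px_k\}$ converges strongly. If $r_k\le\rho$, then (B) applied to $p=J_1x_k$ gives $\operatorname{dist}(x_k,K_0)\le R+\rho$. Consequently there is $R_1$ such that

$$|x_k-q|>R_1\quad\Longrightarrow\quad r_k>\rho .$$

Fix the constants $c,C$ of (2.6). By Lemma 1.3, there is $k_0$ such that $C\delta_k\le c\rho^2$ for $k\ge k_0$, and

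$$\sum_{k\in I}\big(C\delta_k-c\rho^2a_k\big)\le c\rho^2\qquad\text{whenever }\min I\ge k_0 .$$

If $k\ge k_0$ and $M_k>1$, then $a_k=1$, and so $C\delta_k-c\rho^2a_k\le0$. The factor $M_k$ in (2.6) can thus be dropped:

$$E_{k+1}-E_k\le C\delta_k-c\rho^2a_k\qquad\text{if }k\ge k_0\text{ and }|x_{k+1}-q|>R_1 .$$

Suppose that the run is unbounded. Then there are indices $m>k_0$ for which $\Lambda:=|x_m-q|=\max_{j\le m}|x_j-q|$ is arbitrarily large, and in particular exceeds $R_1$. Let $n$ be the last index in $[k_0,m[$ with $|x_n-q|\le R_1$, or $n=k_0$ if there is none. By (2.4) and the preceding estimates,

$$\Lambda^2\le E_m\le E_n+c\rho^2 .$$

Either $E_n=E_{k_0}$, or $|x_n-q|\le R_1$ and $|d_n|\le\Lambda+R_1$. In both cases $E_n\le\frac12\Lambda^2+O(\Lambda)$. This is impossible for large $\Lambda$.

*Step 7: proof of* (iv). We are in case (a) with $\sum\eta_k<\infty$. By (2.5), $\{E_k\}$ is bounded above. By (2.4), the run is bounded, and so $\{E_k\}$ is bounded below as well. Then (2.5) shows that $E_k$ converges and that $d_k\to0$. Hence $|x_k-q|$ converges for every $q\in S$. Assertion (i) and Opial's lemma [15] complete the proof. □

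**Remark 2.1.**

1. Assertion (iv) contains [14, Theorem 2.1]. It also covers the case $\sum\lambda_k\varepsilon_k<\infty$, $\limsup\alpha_k<1/3$ with unbounded steps. Indeed, (2.5) was derived without a bound on the steps, and $E_k\ge0$ when $s_k<1/2$, so $\sum|d_k|^2<\infty$.

2. Conditions 3 and 4(a) hold if $\varepsilon_k=o(\min(1,\lambda_k))$ and $\alpha_k|d_k|=o(\lambda_k)$. For $\lambda_k=k^{-\beta}$ with $0\le\beta\le1/2$ and $\varepsilon_k=k^{-\gamma}$, condition 3 means $\gamma>\beta$, whereas the first condition in (1.3) means $\gamma>1-\beta$.

3. Suppose that (1.1) has a unique solution and $\mathcal H=\mathbb R^N$. With a constant step and arbitrary $\alpha_k\in[0,\alpha]$, $\alpha<1/3$, every run converges as soon as $\varepsilon_k\to0$, however slowly. No hypothesis on the iterates is needed.

4. For constant steps and $\alpha_k=0$, assertion (i) follows readily from the uniform asymptotic regularity of the resolvent on bounded sets, and we do not claim that case as new. We do not treat relaxation or errors in the equation of (1.2), both of which are allowed in [2].

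### 2.2. Converse Results

All the counterexamples below have $\alpha_k=0$, so they satisfy conditions 2 and 4(a). We make no claim that condition 4 is necessary.

We first show that conditions 1 and 3 cannot be weakened. Identify $\mathbb R^2$ with $\mathbb C$, let $\mathcal B$ be the closed unit disc, and let $N_{\mathcal B}$ be its normal cone operator. The operator

$$T_0(x)=ix+N_{\mathcal B}(x)$$

is maximal monotone, has bounded domain, and has the unique zero $0$. Theorem 2.1(ii) and (iii) therefore apply to it. The use of a rotation to test the step sizes goes back to [6].

**Theorem 2.2.** *Let $\lambda_k>0$ and $\varepsilon_k\ge0$ be arbitrary. Every run for $T_0$ with $\alpha_k=0$ converges to $0$ if and only if conditions 1 and 3 of Theorem 2.1 hold.*

*Proof.* Only necessity remains to be shown. The exact run from $x_1=1$ satisfies $|x_{k+1}|=|x_k|/\sqrt{1+\lambda_k^2}$, and it tends to $0$ only if $\sum\lambda_k^2=\infty$.

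If $x\in\mathcal B$ and $|\xi|\le\varepsilon/2$, then $ix+\xi\in T_0^\varepsilon(x)$, because $\mathcal B$ has diameter $2$. Hence $x_1=1$ and

$$(1+i\lambda_k)x_{k+1}=x_k+\lambda_kt_k\,x_k/|x_k|$$

define a run, where $t_k$ is the largest number in $[0,\varepsilon_k/2]$ for which $|x_{k+1}|\le1$. The moduli $\rho_k=|x_k|>0$ satisfy

$$\rho_{k+1}=\min\Big\{1,\ \frac{\rho_k+\lambda_k\varepsilon_k/2}{\sqrt{1+\lambda_k^2}}\Big\}.$$

If $\rho_k\to0$, then for large $k$

$$\frac{\min(1,\lambda_k)\varepsilon_k}{2\sqrt2}\le\frac{\lambda_k\varepsilon_k}{2\sqrt{1+\lambda_k^2}}=\rho_{k+1}-\frac{\rho_k}{\sqrt{1+\lambda_k^2}}\le\rho_{k+1}-\rho_k+a_k\rho_k .$$

Over an interval $I$ with $a(I)\le1$, the right-hand side sums to at most $2\sup_{k\ge\min I}\rho_k$. This proves condition 3. □

We turn to the separation property. The next lemma shows that, for any operator, sufficiently large tolerances can be used to steer the iterates along $S$. It combines the transportation formula for enlargements [8] with steps resembling those of the hybrid steepest descent method [18].

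**Lemma 2.1.** *Assume that*

$$\sum_k\lambda_k\min(\lambda_k,\varepsilon_k)=\infty. \tag{2.11}$$

*Let $q,q'\in S$ satisfy $\langle q'-q,u\rangle\ge0$ for all $u\in K$. Let $n\ge1$, $x_n\in\mathcal H$ and $\zeta>0$ satisfy $|x_n-q|^2+\zeta\le1$. Then there are $m>n$ and points $x_{n+1},\dots,x_m$, all within distance $1$ of the segment $[q,q']$, such that*

$$x_k-x_{k+1}\in\lambda_kT^{\varepsilon_k}(x_{k+1})\quad(n\le k<m),\qquad |x_m-q'|^2\le|x_n-q|^2+\zeta .$$

*Proof.* The closure of $\operatorname{ran}T$ is convex [4, Chapter 21] and contains $0$. By Lemma 1.2 and the bipolar theorem, the positive multiples of elements of $\operatorname{ran}T$ are dense in the polar cone of $K$. That cone contains $q-q'$. So there are $\tau>0$ and $w\in T(p)$ such that $e=(q'-q)/\tau$ satisfies

$$|w+e|\le\frac{\zeta}{12\tau}. \tag{2.12}$$

In this proof, $C$ depends only on $q,q',p,w,\tau$. A small number $\beta\in\,]0,1]$ will be chosen in terms of these data and $\zeta$.

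Together with the iterates we construct numbers $h_k\ge0$ such that $\sigma_k=\sum_{j=n}^{k-1}h_j\le\tau$. Put $q_k=q+\sigma_ke\in[q,q']\subset S$ and $\Delta_k=|x_k-q_k|^2$. We shall ensure that

$$\Delta_{k+1}\le\Delta_k+\zeta h_k/\tau, \tag{2.13}$$

so that $\Delta_k\le\Delta_n+\zeta\le1$ throughout. We stop at the first $m$ with $\sigma_m=\tau$. Suppose that $x_k$ has been constructed, and write $\lambda=\lambda_k$.

*Exact step.* If $|x_k-J_\lambda x_k|>\lambda$, set $x_{k+1}=J_\lambda x_k$ and $h_k=0$. Firm nonexpansiveness gives $\Delta_{k+1}\le\Delta_k-\lambda^2$.

*Steering step.* If $|x_k-J_\lambda x_k|\le\lambda$, set

$$\kappa_k=\min\{1,\lambda^2,\lambda\varepsilon_k\},\qquad h=h_k=\min\{\beta\kappa_k,\ \tau-\sigma_k\},\qquad t=h/\lambda .$$

Then

$$h\le\beta\min(1,\lambda),\qquad t\le\beta\min(1,\lambda,\varepsilon_k),\qquad t^2\le\beta h. \tag{2.14}$$

Define $y=x_k+t(x_k-p)-hw$, $p'=J_\lambda y$ and $w'=(y-p')/\lambda\in T(p')$. Put

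$$x_{k+1}=\frac{p'+tp}{1+t},\qquad v=\frac{w'+tw}{1+t}.$$

Then $x_{k+1}+\lambda v=x_k$. For every $w''\in T(p'')$, direct expansion gives

$$\langle v-w'',x_{k+1}-p''\rangle=\frac{\langle w'-w'',p'-p''\rangle+t\langle w-w'',p-p''\rangle}{1+t}-t\langle v-w,x_{k+1}-p\rangle. \tag{2.15}$$

We check that this step is admissible. Both $x_k$ and $J_\lambda x_k$ lie within distance $1$ of $q_k$. By (2.14),

$$|p'-J_\lambda x_k|\le|y-x_k|\le C\beta\min(1,\lambda),\qquad |x_{k+1}-p'|\le t|p'-p|\le C\beta\min(1,\lambda).$$

For small $\beta$ we thus have $|x_{k+1}-J_\lambda x_k|\le\min(1,\lambda)$ and $h|e|\le1$. It follows that $|v|\le2$ and $|x_{k+1}-q_{k+1}|\le3$. Therefore

$$t\langle v-w,x_{k+1}-p\rangle\le Ct\le C\beta\varepsilon_k\le\varepsilon_k$$

for small $\beta$. By (2.15) and monotonicity, $v\in T^{\varepsilon_k}(x_{k+1})$.

It remains to prove (2.13) for this step. Take $(p'',w'')=(q_{k+1},0)$ in (2.15) and drop the nonnegative term containing $w'$. This gives

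$$\langle v,x_{k+1}-q_{k+1}\rangle\ge t\langle w,x_{k+1}-q_{k+1}\rangle-t\langle v,x_{k+1}-p\rangle-\frac{t^2}{1+t}\langle w,p-q_{k+1}\rangle .$$

Let $\xi=\lambda v+he$. Multiplying by $\lambda$ and using $\lambda t=h$, we obtain

$$\langle\xi,x_{k+1}-q_{k+1}\rangle\ge h\langle w+e,x_{k+1}-q_{k+1}\rangle-t\langle\xi,x_{k+1}-p\rangle-Cth .$$

Since $x_k-q_k=(x_{k+1}-q_{k+1})+\xi$,

$$\begin{aligned}
\Delta_{k+1}-\Delta_k&=-|\xi|^2-2\langle\xi,x_{k+1}-q_{k+1}\rangle\\
&\le-|\xi|^2+2t\langle\xi,x_{k+1}-p\rangle+6h|w+e|+Cth\\
&\le t^2|x_{k+1}-p|^2+6h|w+e|+Cth\\
&\le h\big(6|w+e|+C\beta\big).
\end{aligned}$$

By (2.12), this proves (2.13) once $C\beta\le\zeta/(2\tau)$.

*Termination.* Suppose that the construction never stops. Then $h_k=\beta\kappa_k$ at every steering step, so these $\kappa_k$ have sum at most $\tau/\beta$. The total increase of $\Delta_k$ is at most $\zeta$, so the numbers $\lambda_k^2$ at exact steps have sum at most $\Delta_n+\zeta\le1$. Hence $\sum_k\min\{1,\lambda_k^2,\lambda_k\varepsilon_k\}<\infty$, contrary to (2.11). □

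**Theorem 2.3.** *Let $T$ be maximal monotone with $S\ne\emptyset$, and assume* (2.11).

(i) *If $K$ does not separate the points of $S$, there is a bounded run with $\alpha_k=0$ that does not converge weakly.*

(ii) *If $K$ is not a subspace, there is an unbounded run with $\alpha_k=0$.*

*If $T$ is the normal cone operator of a nonempty closed convex set, then* (2.11) *may be replaced by $\sum\lambda_k\varepsilon_k=\infty$.*

*Proof.* (i) Take distinct $q,q'\in S$ with $q-q'\perp K$, and let $x_0=x_1=q$. Choose $\zeta_j>0$ with $\sum\zeta_j\le\min\{1,|q-q'|^2/9\}$. Apply Lemma 2.1 repeatedly, alternating between the pairs $(q,q')$ and $(q',q)$ and using $\zeta_j$ at the $j$-th stage. The resulting run is bounded. It visits each of the closed balls of radius $|q-q'|/3$ about $q$ and $q'$ infinitely often. Hence $\langle x_k,q-q'\rangle$ does not converge.

(ii) Take $u_0\in K$ with $-u_0\notin K$. By Lemma 1.2, there is $w\in\operatorname{ran}T$ with $\langle w,u_0\rangle<0$. Let $u$ be the projection of $-w$ onto $K$. For $u'\in K$ we have $\langle-w-u,u'\rangle\le0$, and so

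$$\langle u,u'\rangle\ge-\langle w,u'\rangle\ge0 .$$

Taking $u'=u_0$ shows that $u\ne0$. Start at $q\in S$ and apply Lemma 2.1 successively to the pairs $(q+ju,\,q+(j+1)u)$, $j\ge0$, with $\sum\zeta_j\le1$. The run comes within distance $1$ of every $q+ju$.

Finally, a normal cone operator satisfies $\lambda T=T$, and hence $\lambda T^\varepsilon=T^{\lambda\varepsilon}$. The runs with parameters $(\lambda_k,\varepsilon_k)$ are then the runs with parameters $(1,\lambda_k\varepsilon_k)$. For the latter, (2.11) is equivalent to $\sum\lambda_k\varepsilon_k=\infty$. □

We can now say exactly when the first condition in (1.3) is needed. Call a run *admissible* if $\alpha_k\ge0$, $\sup\alpha_k<1$ and $\sum\alpha_k^2|d_k|^2<\infty$. This includes all the choices of inertia allowed in [14, Theorem 2.1].

**Corollary 2.1.** *Let $\{\lambda_k\}$ and $\{\varepsilon_k\}$ satisfy conditions 1 and 3 of Theorem 2.1.*

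(i) *Let $Q$ be a nonempty closed convex set. All bounded admissible runs of all maximal monotone operators with zero set $Q$ converge weakly if and only if $\sum\lambda_k\varepsilon_k<\infty$ or the recession cone of $Q$ separates the points of $Q$.*

*Assume in addition that $\varepsilon_k=O(\lambda_k)$, which is automatic if $\inf\lambda_k>0$. Fix a maximal monotone operator $T$ with $S\neq\emptyset$.*

(ii) *All bounded admissible runs for $T$ converge weakly if and only if $\sum\lambda_k\varepsilon_k<\infty$ or $K$ separates the points of $S$.*

(iii) *If $\dim\mathcal H<\infty$, all admissible runs for $T$ converge if and only if $\sum\lambda_k\varepsilon_k<\infty$ or $S$ is an affine subspace.*

*Proof.* Sufficiency follows from Theorem 2.1. For (iii), note that if $S$ is affine, then $K=S-S$ is a subspace that separates the points of $S$, and (B) holds by Lemma 1.2.

For necessity, let $\sum\lambda_k\varepsilon_k=\infty$. For (i), apply Theorem 2.3(i) to $T=N_Q$. If $\varepsilon_k=O(\lambda_k)$, then (2.11) holds, and Theorem 2.3(i) gives (ii).

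For (iii), suppose that all admissible runs converge. By Theorem 2.3, $K$ is a subspace and separates the points of $S$. Let $P$ be the projection onto $K$. For $q,q'\in S$, the point $q'+P(q-q')$ lies in $S$ and differs from $q$ by a vector orthogonal to $K$. It therefore equals $q$. Thus $S=q+K$ is affine. □

**Remark 2.2.** Boundedness cannot be omitted in Theorem 2.1(ii). If $S$ is a half-line, $\lambda_k=1$ and $\varepsilon_k=1/k$, then all bounded admissible runs converge weakly, but Theorem 2.3(ii) produces an unbounded one.

### 2.3. A Strong Convergence Result

**Theorem 2.4.** *Assume conditions 1–4 of Theorem 2.1. Suppose that $S$ is a nonempty affine subspace, possibly a point, and that*

$$w_n\in T(p_n),\quad w_n\to0\quad\Longrightarrow\quad\operatorname{dist}(p_n,S)\to0. \tag{2.16}$$

*Then the run converges strongly to a point of $S$.*

*Proof.* Here $S=q+K_0$, so (2.16) implies (B). By Theorem 2.1(iii) and (i), the run is bounded and $r(x_k)\to0$. Applying (2.16) to $p_k=J_1x_k$ gives $\operatorname{dist}(x_k,S)\to0$. This means that the component of $x_k$ in $K_0^\perp$ converges strongly to that of $q$. The component in $K_0$ converges strongly by Step 6 of the proof of Theorem 2.1. □

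**Remark 2.3.** This contains the strong convergence assertion of [14, Theorem 2.2], though not its linear estimate. The hypotheses there give a bounded run, $\inf\lambda_k>0$, $\sum\lambda_k\varepsilon_k<\infty$, $\alpha_k|d_k|=o(\lambda_k)$, and Lipschitz continuity of $T^{-1}$ at $0$. Theorem 2.4 does not assume boundedness or summability, and it needs no particular modulus of continuity.

## 3. Convex Minimization

Let $T=\partial f$, where $f$ is proper, convex and lower semicontinuous, and $S=\operatorname{Argmin}f\ne\emptyset$. Since $\partial_\varepsilon f\subset(\partial f)^\varepsilon$, the scheme (1.2) includes the method based on approximate subdifferentials.

In this setting the admissible steps and tolerances form a larger class. Put $\bar a_k=\min\{1,\lambda_k\}$. Call a sequence *$\bar a$-negligible* if it satisfies (1.4) with $\bar a_k$ in place of $a_k$.

**Theorem 3.1.** *Let $\{x_k\}$ be a run for $T=\partial f$. Suppose that $\sum\lambda_k=\infty$, that $0\le\alpha_k\le\alpha<1$, and that*

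$$\delta_k=\min(1,\lambda_k)\varepsilon_k+\frac{\alpha_k^2|d_k|^2}{\max(1,\lambda_k^2)}$$

*is $\bar a$-negligible. Then assertions* (i), (ii) *and* (iv) *of Theorem 2.1 hold.*

*Conversely, let $\mathcal H=\mathbb R$, with $f(x)=x^2/2$ on $[-1,1]$ and $f=+\infty$ elsewhere. If all runs with $\alpha_k=0$ converge to $0$, then $\sum\lambda_k=\infty$ and $\{\min(1,\lambda_k)\varepsilon_k\}$ is $\bar a$-negligible.*

*Proof.* We use the notation of case (a) in the proof of Theorem 2.1. Inequalities (2.2), (2.5), (2.9) and $\eta_k\le M_k\delta_k$ do not involve the weights, and Lemma 1.3 holds for $\bar a_k$ with the same proof. Steps 5 and 7 deduce (ii) and (iv) from (i), so it suffices to prove (i).

Let the run be bounded and fix $L\ge2$. Define $I=I_L(m)=[n,m]$ using the weights $\bar a_k$, so that (2.8) holds. If $\lambda_k^2>L$ for some $k\in I$, the argument of Step 3 gives $r_{m+1}\le C/\sqrt L+o(1)$.

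Otherwise $\sum_{k\in I}\eta_k=o(1)$. Set $p_n=z_n$ and $p_{k+1}=J_{\mu_k}p_k$. Summing (2.2) gives $|z_m-p_m|=o(1)$, and also $g_m=o(1)$. The subgradient inequality gives $r(p)^2\le f(p)-f(J_1p)\le f(p)-\min f$. By Güler's estimate for the exact proximal method [11], for $q\in S$,

$$r(p_m)^2\le f(p_m)-\min f\le\frac{|z_n-q|^2}{2\sum_{k=n}^{m-1}\mu_k}\le\frac C{L-1}.$$

Hence $r_m\le C/\sqrt L+o(1)$. By (2.9) with $n=m$, the same bound holds for $r_{m+1}$. As $L$ is arbitrary, $r_m\to0$.

For the converse, the exact run from $x_1=1$ satisfies $x_{k+1}=x_k/(1+\lambda_k)$, which forces $\sum\lambda_k=\infty$. Next, $x+\xi\in\partial_\varepsilon f(x)$ whenever $|x|\le1$ and $|\xi|\le\varepsilon/2$. So $x_1=1$ and

$$x_{k+1}=\min\Big\{1,\ \frac{x_k+\lambda_k\varepsilon_k/2}{1+\lambda_k}\Big\}$$

define a run. If it tends to $0$, then for large $k$

$$\tfrac14\min(1,\lambda_k)\varepsilon_k\le x_{k+1}-x_k+\bar a_kx_k .$$

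Summing over intervals of $\bar a$-weight at most $1$, as in Theorem 2.2, completes the proof. □

**Remark 3.1.** The sequence $\{\delta_k\}$ is $\bar a$-negligible if $\varepsilon_k\to0$ and $\alpha_k|d_k|/\sqrt{\lambda_k}\to0$. These are the conditions imposed in [14, Theorem 3.1], which concerns approximate subdifferentials of a varying sequence of functions. For a fixed function and $\sum\lambda_k=\infty$, Theorem 3.1 admits the larger enlargement $(\partial f)^\varepsilon$. It also gives weak convergence of the whole of any bounded run when $K$ separates the points of $\operatorname{Argmin}f$. If separation fails and (2.11) holds, Theorem 2.3 shows that this conclusion is false.

## References

[1] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.*, **9** (2001), 3-11.

[2] M.M. Alves, R.T. Marcavillaca, On inexact relative-error hybrid proximal extragradient, forward-backward and Tseng's modified forward-backward methods with inertial effects, *Set-Valued Var. Anal.*, **28** (2020), 301-325; arXiv:1812.02138.

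[3] H. Attouch, A. Cabot, Convergence of a relaxed inertial proximal algorithm for maximally monotone operators, *Math. Program.*, **184** (2020), 243-287.

[4] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer (2017).

[5] O.A. Boikanyo, G. Moroşanu, A proximal point algorithm converging strongly for general errors, *Optim. Lett.*, **4** (2010), 635-641.

[6] H. Brézis, P.-L. Lions, Produits infinis de résolvantes, *Israel J. Math.*, **29** (1978), 329-345.

[7] R.S. Burachik, A.N. Iusem, B.F. Svaiter, Enlargement of monotone operators with applications to variational inequalities, *Set-Valued Anal.*, **5** (1997), 159-180.

[8] R.S. Burachik, C.A. Sagastizábal, B.F. Svaiter, ε-enlargements of maximal monotone operators: theory and applications, In: *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer (1999), 25-43.

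[9] P.L. Combettes, J.I. Madariaga, Almost supermartingale extensions of Olivier's theorem, arXiv:2607.02489 (2026).

[10] D. Cortild, J. Peypouquet, Krasnoselskii-Mann iterations: inertia, perturbations and approximation, *J. Optim. Theory Appl.* (2025); arXiv:2401.16870.

[11] O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.*, **29** (1991), 403-419.

[12] B.K. Le, B.S. Mordukhovich, M.A. Théra, Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions, arXiv:2606.01536 (2026).

[13] I. Miyadera, K. Kobayasi, On the asymptotic behaviour of almost-orbits of nonlinear contraction semigroups in Banach spaces, *Nonlinear Anal.*, **6** (1982), 349-365.

[14] A. Moudafi, E. Elisabeth, An approximate inertial proximal method using the enlargement of a maximal monotone operator, *Int. J. Pure Appl. Math.*, **5**, No. 3 (2003), 283-299.

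[15] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.*, **73** (1967), 591-597.

[16] R.T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.*, **14** (1976), 877-898.

[17] M.V. Solodov, B.F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, *Set-Valued Anal.*, **7** (1999), 323-345.

[18] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, In: *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier (2001), 473-504.

[19] A.J. Zaslavski, Maximal monotone operators and the proximal point algorithm in the presence of computational errors, *J. Optim. Theory Appl.*, **150** (2011), 20-32.
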